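# Compositional functions without smooth constituents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation theorems for compositional functions assume that the hidden constituent functions are smooth. We show that on a tree this assumption is unnecessary. Suppose that a function of $q$ variables has smoothness $\gamma$ and is composed, along a tree of in-degree $d$, from functions that are merely continuous. Then deep ReLU networks on the same tree approximate it at the rate $n^{-\gamma/d}$, with a constant linear in $q$. A converse theorem holds with the error measured only at the output. On a graph with $s$ shared vertices the exponent becomes $\gamma/(d+s)$, which is sharp in general. For trees with any numbers of channels we find the exact order of the metric entropy and the relative dimension of Mhaskar and Poggio. One channel per node removes the curse of dimensionality, while two channels restore it completely.

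## 1. Introduction

Mhaskar and Poggio [15] explained the advantage of deep networks by compositionality. If a target is built along a binary tree from bivariate functions with $r$ bounded derivatives, one approximates each constituent separately and obtains the rate $n^{-r/2}$ in place of $n^{-r/q}$. This argument underlies later work on regression [19], tensor networks [1], data of low intrinsic dimension [17] and norm-constrained networks [10]. In all of these the smoothness is imposed on the constituents.

The constituents, however, are not observable, and the target does not determine them. Mhaskar and Poggio point this out [15, 16], and therefore treat a compositional function as a list of constituents. Their converse theorem for deep networks, and their estimate of the relative dimension, measure the error at every hidden node. Two questions about the function itself remain.

- If the target is smooth and compositional, and nothing is known about its constituents beyond continuity, does the curse of dimensionality disappear?
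- If deep networks approximate the target, with the error measured only at the output, must it be compositional?

For general graphs the first answer is negative. By Kolmogorov's theorem [11], one fixed graph of in-degree two represents every continuous function of $q$ variables. Together with Vitushkin's theorem on smooth superpositions, this has led to the view that a representation is useful only if its constituents are smooth [9].

We prove that for trees both answers are positive, and we measure how the first answer fails as vertices are shared. The proof cannot proceed by finding smooth constituents, since even a $C^\infty$ tree function may have no differentiable ones.

The closest earlier work known to us is by Farhoodi, Filom, Jones and Kording [8]. They characterize analytic tree functions locally by differential equations, observe that the characterization fails for $C^\infty$ functions, and raise the question of approximation by tree functions. Uniform approximation by superpositions of a fixed form was studied by Buck [5].

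Section 2 contains the definitions and an example. The direct and converse theorems are stated in Section 3 and proved in Section 4. In Section 5 we show that the exponents are sharp and compute relative dimensions.

## 2. Compositional functions

### 2.1 Definitions

Let $I=[0,1]$ and $q\ge2$. The norm $\|\cdot\|$ and the distance $\mathsf{dist}$ are uniform.

Let $\mathcal G$ be a directed acyclic graph with $q$ sources, called *inputs*, and one sink, which can be reached from every vertex. The vertices other than inputs are *nodes*. Their in-degrees $d(v)$ are at most $d$, where $d\ge2$. Each node applies a continuous *constituent* $h_v:\mathbb R^{d(v)}\to\mathbb R$ to the values of its predecessors. We write $\mathcal C(\mathcal G)$ for the set of functions on $I^q$ that can be obtained at the sink. No modulus of continuity is prescribed for the constituents.

A vertex, possibly an input, is *shared* if its out-degree is at least two. The number of shared vertices is $s$. If $s=0$, the graph is a tree $T$. Merging nodes of in-degree one, we may then assume that there are at most $q-1$ nodes.

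Smoothness will always be that of the function itself. With $\Delta_h^r$ the $r$-th forward difference, put
$$
\omega_r(f,\delta)=\sup\{|\Delta_h^rf(x)|:\ |h|_\infty\le\delta,\ x,x+rh\in I^q\}.
$$
For $\gamma>0$ and $r=\lfloor\gamma\rfloor+1$, define the Hölder–Zygmund ball and its compositional part by
$$
B_{\gamma,q}=\{f\in C(I^q):\|f\|\le1,\ \omega_r(f,\delta)\le\delta^\gamma\ \text{for all }\delta>0\},\qquad
B_\gamma(\mathcal G)=B_{\gamma,q}\cap\mathcal C(\mathcal G).
$$

A *ReLU network* is a feed-forward network of any depth whose units apply $t\mapsto t_+$, or the identity, to affine combinations of earlier values. Its *size* is the number of nonzero weights and biases. The networks of size at most $n$ form the class $\mathcal R_n$. The class $\mathcal D_n(T)\subset\mathcal C(T)$ consists of the functions all of whose constituents are in $\mathcal R_n$.

### 2.2 An example

Let $\phi(t)=e^{-1/t}$ for $t>0$ and $\phi(t)=0$ otherwise. The $C^\infty$ function
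$$
f(x)=x_1\{\phi(x_2-\tfrac12)\,x_3+\phi(\tfrac12-x_2)(1-x_3)\}
$$
equals $h(g(x_1,x_2),x_3)$, where
$$
g=x_1\{\phi(x_2-\tfrac12)-\phi(\tfrac12-x_2)\},\qquad h(t,x_3)=t_+x_3+(-t)_+(1-x_3).
$$
It has no such representation with differentiable $g$ and $h$. In any representation, $h(\cdot,x_3)$ vanishes on the interval $Z=g(\{0\}\times I)$, and differentiability would give
$$
\partial_1f(0,x_2,x_3)=\partial_1h(g(0,x_2),x_3)\,\partial_1g(0,x_2).
$$
If $Z$ has positive length, the right side is zero. If $Z$ is a point, the right side is a function of $x_3$ times a function of $x_2$. The left side is neither.

On this tree, theorems that assume smooth constituents therefore give no more than their Lipschitz rate $n^{-1/2}$. Theorem 3.1 gives a rate faster than every power of $n$.

## 3. Deep networks

### 3.1 Trees

Our main theorem is a Jackson inequality for deep networks.

**Theorem 3.1.** *Let $T$ be a tree with $q$ inputs and in-degrees at most $d$, and let $r,n\ge1$ be integers. For every $f\in C(I^q)$,*
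$$
\mathsf{dist}(f,\mathcal D_n(T))\le c\,q\left\{\mathsf{dist}(f,\mathcal C(T))+\omega_r(f,n^{-1/d})+n^{-r/d}\|f\|\right\},
$$
*where $c$ depends only on $d$ and $r$.*

We make three remarks.

1. If $f\in\mathcal C(T)$ and its partial derivatives of order $r$ are bounded by one, then $\omega_r(f,\delta)\le(q\delta)^r$. For $\|f\|\le1$, accuracy $\epsilon$ is thus reached with total size $O(q^{1+d+d/r}\epsilon^{-d/r})$, whatever the shape of the tree. Estimates made constituent by constituent contain a Lipschitz constant raised to the depth of the tree (see [1]).
2. For $\|f\|\le1$ our weights are rationals with $O(\log n)$ bits. For a fixed tree there are $\exp(O(n\log n))$ such networks. By Theorem 5.1(a), they cannot approximate $B_\gamma(T)$ at a better order than $(n\log n)^{-\gamma/d}$ when $d$ is the largest in-degree.
3. Continuity of the constituents cannot be dropped. By interleaving digits, every function is a tree composition of discontinuous ones.

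The converse theorem needs no information about the hidden nodes.

**Theorem 3.2.** *For every tree $T$, the set $\mathcal C(T)$ is closed in $C(I^q)$. Consequently, the following are equivalent for $f\in B_{\gamma,q}$:*

(a) $f\in\mathcal C(T)$;

(b) $\mathsf{dist}(f,\mathcal D_n(T))\to0$;

(c) $\mathsf{dist}(f,\mathcal D_n(T))=O(n^{-\gamma/d})$.

So if networks on a given tree can approximate a smooth function at all, they can do so with an exponent independent of the dimension.

### 3.2 General DAG functions

Let $\mathcal N(W,\epsilon)$ be the least number of balls of radius $\epsilon$ that cover $W$.

**Theorem 3.3.** *Let $\mathcal G$ have in-degrees at most $d$ and $s$ shared vertices, and let $\gamma>0$. There is a constant $C=C(\mathcal G,d,\gamma)$ such that, for $n\ge1$ and $0<\epsilon<1$,*
$$
\sup_{f\in B_\gamma(\mathcal G)}\mathsf{dist}(f,\mathcal R_n)\le Cn^{-\gamma/(d+s)},\qquad
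\log\mathcal N(B_\gamma(\mathcal G),\epsilon)\le C\epsilon^{-(d+s)/\gamma}.
$$

Each shared vertex costs at most one dimension, however many nodes it feeds. Theorem 5.1(b) shows that this cost can occur.

## 4. Proofs

A continuous scalar signal on a grid of $N^m$ cubes takes all its values along a chain of only $N$ cubes. We replace each hidden signal by a position on such a chain. The map that updates positions turns out to have bounded algebraic complexity on each cube, up to a small error. Combining local polynomial approximation with semialgebraic bounds in this way follows the method of Yomdin [22].

In Sections 4.1 and 4.2, the constants $c$ and those implied by $\lesssim$ depend only on $d$ and $r$, unless stated otherwise.

### 4.1 Preparation

A *cell* of $[0,N]^m$ is a closed unit cube with integer vertices. Let $E=C(Y)$, where $Y$ is a cube or a point. A continuous map $F:[0,N]^m\to E$ is *$\epsilon$-regular* if $\|F\|\le1$ and $\|\Delta_h^rF(x)\|\le\epsilon$ whenever $x$ and $x+rh$ lie in a common cell. These bounds are preserved by affine substitutions that map a cell into a cell.

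Let $\Pi F$ be the continuous, cellwise tensor product Lagrange interpolant of degree $r$ at the points of $r^{-1}\mathbb Z^m$. We use four standard facts.

**Whitney's inequality** [4]. A continuous function on a cube whose $r$-th differences are bounded by $\epsilon$ is within $c(m,r)\epsilon$ of a polynomial of degree less than $r$. Applied for each $y\in Y$, this gives, for $\epsilon$-regular $F$,
$$
\|F-\Pi F\|\le c(m,r)\,\epsilon,\qquad \|F(x)-F(x')\|\le c(m,r)\,(\epsilon+|x-x'|_\infty).\tag{4.1}
$$
The second bound holds because $\Pi F$ has a bounded Lipschitz constant.

**Auerbach's lemma.** A $k$-dimensional normed space has coordinates in which $|w|_\infty\le\|w\|\le k|w|_\infty$.

**Semialgebraic sets** [2]. Call a set *simple* if it is a Boolean combination of at most $c$ polynomial inequalities of degree at most $c$ in at most $c$ variables. The real coefficients are unrestricted. With a larger $c$, projections and connected components of a simple set are simple, and there are at most $c$ components. We apply these operations a bounded number of times.

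**Boolean circuits** [14]. Every Boolean function of $b$ bits has a circuit with $O(2^b/b)$ gates.

### 4.2 Theorem 3.1

We first study one hidden signal. Let $g:[0,N]^m\to\mathbb R$ be continuous with range $J$, where $m$ is arbitrary. Let $H:J\to E$ be continuous, and suppose that $Hg=H\circ g$ is $\epsilon$-regular, with $\epsilon\ge N^{-r}$. Put
$$
\rho(t,t')=\operatorname{diam}H([t,t']),\qquad K=r^2,\qquad L=KN.
$$
Here $[t,t']$ is the interval between $t$ and $t'$, in either order. The function $\rho$ is a continuous pseudometric. By the intermediate value theorem, any continuous $\Phi$ from a connected set $C$ into $J$ satisfies
$$
\rho(\Phi(z),\Phi(z'))\le\operatorname{diam}H\Phi(C),\qquad z,z'\in C.\tag{4.2}
$$
We use (4.1) only in dimensions at most $d$, so no constant below depends on $m$.

**Lemma 4.1.** *There are points $\min J=\tau_0\le\dots\le\tau_L=\max J$ and a continuous map $\theta:[0,L]\to J$ with $\theta(i)=\tau_i$ and the following properties. On $U_i=[i-1,i]$ we have $\theta=g\circ\ell_i$, where $\ell_i$ is an affine map into a cell, and $\theta(U_i)=[\tau_{i-1},\tau_i]$. Moreover:*

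(a) *With $\operatorname{ind}(t)=\min\{i\ge1:t\le\tau_i\}$, the values of $\operatorname{ind}\circ g$ on any cell lie among $2K$ consecutive integers.*

(b) *For $u,u'\in U_i$, $\ \operatorname{diam}H\theta([u,u'])\lesssim\|H\theta(u)-H\theta(u')\|+\epsilon$.*

(c) *For all $u,u'\in[0,L]$, $\ \operatorname{diam}H\theta([u,u'])\lesssim\rho(\theta(u),\theta(u'))+\epsilon$.*

*Proof.* Put $t_0=\min J$ and
$$
t_j=\max\{\max g(B):\ B\text{ a cell},\ \min g(B)\le t_{j-1}\}.
$$
Then $t_j\ge t_{j-1}$, and a maximizing cell $B_j$ satisfies $g(B_j)\supset[t_{j-1},t_j]$. Choose cells $C_1,\dots,C_N$, with repetitions allowed, such that consecutive cells intersect, $C_1$ contains a minimum point of $g$, and $C_N$ contains a maximum point. Since $\min g(C_j)\le\max g(C_{j-1})$, induction gives $t_j\ge\max g(C_j)$. Hence $t_N=\max J$.

Fix $j\le N$. Take an affine map $\ell:[0,1]\to B_j$ with $g\ell(0)=t_{j-1}$ and $g\ell(1)=t_j$. The polynomial $\Pi(Hg\ell)$ takes values in a space of dimension at most $r+1$. Each of its Auerbach coordinates has at most $r-1$ turning points. So there are $0=a_0\le\dots\le a_K=1$ such that every coordinate is monotone on every $[a_{k-1},a_k]$. For $i=(j-1)K+k$ put
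$$
\tau_i=\min\Big\{t_j,\ \max_{[0,a_k]}g\ell\Big\}.
$$
In particular $\tau_{(j-1)K}=t_{j-1}$ and $\tau_{jK}=t_j$.

If $\tau_{i-1}=\tau_i$, let $\ell_i$ be constant, equal to a point where $g=\tau_i$. Otherwise $g\ell(a_{k-1})\le\tau_{i-1}$, and $g\ell$ reaches $\tau_i$ in $[a_{k-1},a_k]$. Let $b$ be the first time it does so, and let $a$ be the last time in $[a_{k-1},b]$ at which $g\ell=\tau_{i-1}$. Let $\ell_i$ be $\ell|_{[a,b]}$, reparametrized by $U_i$. This defines $\theta$. Property (b) follows from the monotonicity of the coordinates and (4.1).

For (a), let $B$ be a cell and let $j\ge0$ be least with $\min g(B)\le t_j$. Then $\max g(B)\le t_{j+1}$, so that $(j-1)K<\operatorname{ind}\circ g\le(j+1)K$ on $B$.

For (c), by (b) we may assume that $u<u'$ do not lie in a common $U_i$. With $i=\lceil u\rceil$ and $i'=\lfloor u'\rfloor$ we have
$$
\theta(u)\le\tau_i\le\tau_{i'}\le\theta(u').
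$$
Apply (b) to $[u,i]$ and $[i',u']$, and note that $\theta([i,i'])=[\tau_i,\tau_{i'}]$. ∎

The next lemma converts cellwise simple functions, which may be discontinuous, into networks. The use of medians of shifted copies is borrowed from [13]. Let $M$ be the least power of two with $M\ge N^r$.

**Lemma 4.2.** *Let $k\le d$. For each cell $Q$ of $[0,L]^k$, let $\sigma_Q:Q\to[-cL,cL]$ be such that $\{(z,u):\sigma_Q(z)<u\}$ is simple. There is a ReLU network $p$ of size $\lesssim N^d$ such that, for every $x\in[0,L]^k$, the value $p(x)$ lies between two numbers of the form*
$$
\lfloor M\sigma_Q(z)\rfloor/M,\qquad Q\text{ a cell},\quad z\in Q,\quad |z-x|_\infty\le1/M.\tag{4.3}
$$

*Proof.* We first treat grid points, for which $Mz$ and $Mu$ are integral and $|u|\le cL+1$. On this grid, each defining polynomial can be replaced by one with the same signs and with integer coefficients of $O(\log 2N)$ bits. Indeed, requiring its values to be $\ge1$, $=0$ or $\le-1$, as appropriate, gives a feasible linear system in boundedly many unknowns. In the variables $Mz,Mu$, the entries are integers of size $(2N)^{O(1)}$. Cramer's rule gives a point on a minimal face of the solution set, and we clear denominators.

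Thus each cell is described by $O(\log2N)$ bits. Computing these bits from the address of the cell takes $O(N^k/\log2N)$ gates per bit, hence $O(N^d)$ in all. Given a grid point $z$ in binary, we choose a cell containing it and look up its description. We then find $\lfloor M\sigma_Q(z)\rfloor$ by bisection, using $O(\log^32N)$ more gates. The gates NOT and AND are the units $1-\beta$ and $(\beta+\beta'-1)_+$.

Now let $x$ be arbitrary and put $\delta=1/(2k+1)$. For $j=0,\dots,2k$ and each coordinate $x_a$, extract the binary digits of the integer part of $y=Mx_a+j\delta$ by the steps
$$
\beta=\min\{1,(1+(y-2^e)/\delta)_+\},\qquad y\leftarrow y-2^e\beta,
$$
with $e$ decreasing from $\lceil\log_2(ML+1)\rceil$ to $0$. The digits are exact unless the fractional part of $y$ lies in $(1-\delta,1)$. For each coordinate this happens for at most one $j$.

Feed the digits into $2k+1$ copies of the circuit. At least $k+1$ outputs have the form (4.3), so the median lies between two such numbers. The median is computed by a network of bounded size. ∎

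The following lemma is the main step. The difficulty is that the curve $H$ may cross or retrace itself, so an approximate value of $H(t)$ does not locate $t$ in the pseudometric $\rho$.

**Lemma 4.3.** *Let $k\le d$, and let $\Phi:[0,L]^k\to J$ be continuous. Suppose that on each cell $\Phi$ is the composition of $g$ with an affine map into a cell. Then there is a ReLU network $p:[0,L]^k\to[0,L]$ of size $\lesssim N^d$ with*
$$
\rho(\theta(p(x)),\Phi(x))\lesssim\epsilon,\qquad x\in[0,L]^k.
$$

*Proof.* Both $H\Phi$ and $H\theta$ are $\epsilon$-regular. Fix a cell $Q$ and an index $i$. Let $P=\Pi(H\Phi)|_Q$ and $P_i=\Pi(H\theta)|_{U_i}$, and let $\eta=c\epsilon$ bound both interpolation errors. The values of $P$ and $P_i$ span a space of bounded dimension, in which we take Auerbach coordinates. For $e=i-1,i$, the simple set
$$
Z_e=\{z\in Q:|P(z)-P_i(e)|_\infty\le2\eta\}
$$
contains every $z\in Q$ with $\Phi(z)=\tau_e$.

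Consider the connected components of the three sets $Z_{i-1}$, $Z_i$ and $Q\setminus(Z_{i-1}\cup Z_i)$. Let $Q_i$ be the union of those components on which $\Phi$ takes some value in $[\tau_{i-1},\tau_i]$. This set is simple. We claim that
$$
\text{for each }z\in Q_i\text{ there is }u'\in U_i\text{ with }\rho(\Phi(z),\theta(u'))\lesssim\epsilon.\tag{4.4}
$$
If $z$ belongs to a selected component $C$ of some $Z_e$, then $\operatorname{diam}H\Phi(C)\lesssim\epsilon$, and (4.2) proves the claim. If $C$ is a selected component of the third set, then $\Phi(C)$ is an interval that meets $[\tau_{i-1},\tau_i]$ and contains neither endpoint. Hence $\Phi(C)\subset\theta(U_i)$, and the claim follows again.

The simple set
$$
R_i=\{(z,u)\in Q_i\times U_i:|P(z)-P_i(u)|_\infty\le2\eta\}
$$
contains all $(z,u)\in Q\times U_i$ with $\Phi(z)=\theta(u)$. Conversely, let $(z,u)\in R_i$ and take $u'$ from (4.4). Both $H\theta(u)$ and $H\theta(u')$ are within $c\epsilon$ of $H\Phi(z)$. Lemma 4.1(b) and (4.2) give $\rho(\theta(u),\theta(u'))\lesssim\epsilon$. Therefore
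$$
\rho(\Phi(z),\theta(u))\lesssim\epsilon.\tag{4.5}
$$

Let $R$ be the union of the $R_i$ over the values $i$ of $\operatorname{ind}\circ\Phi$ on $Q$. By Lemma 4.1(a) there are at most $2K$ such values, so $R$ is simple. It projects onto $Q$. Put
$$
\sigma_Q(z)=\inf\{u:(z,u)\in R\}.
$$
The set $\{(z,u):\sigma_Q(z)<u\}$ is a projection of a simple set. By continuity, (4.5) holds for $u=\sigma_Q(z)$.

Take $p$ from Lemma 4.2. By (4.1) and (4.2), moving the argument of $\Phi$ or $\theta$ by at most $1/M\le\epsilon$ moves the value by $\lesssim\epsilon$ in $\rho$. So every number $u$ of the form (4.3) lies in $[0,L]$ and satisfies $\rho(\theta(u),\Phi(x))\lesssim\epsilon$. By Lemma 4.1(c) and (4.2), the same holds for every number between two of them, and in particular for $p(x)$. ∎

*Proof of Theorem 3.1.* First let $f\in\mathcal C(T)$ with $\|f\|\le1$. Put $\epsilon=\omega_r(f,1/N)+N^{-r}$, and rescale the domain to $[0,N]^q$.

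For a vertex $v$, let $g_v$ be its value as a function of the inputs upstream of it, and let $J_v$ be the range of $g_v$. Let $H_v(t)$ be the function of the remaining inputs that is obtained at the sink when $v$ is forced to take the value $t$. Then $H_vg_v$ is $\epsilon$-regular. Let $\rho_v$ be the corresponding pseudometric. At the sink it is the usual distance on $\mathbb R$.

With $a$ ranging over the predecessors of a node $v$, and $t_a,t_a'\in J_a$, we have
$$
\rho_v\big(h_v((t_a)_a),h_v((t'_a)_a)\big)\le\sum_a\rho_a(t_a,t'_a).\tag{4.6}
$$
To see this, change one argument at a time. The other arguments are values of the other predecessors at fixed inputs, and these inputs are disjoint from those upstream of $a$. Hence $H_v(h_v(\dots,t,\dots))$ is a restriction of the function $H_a(t)$, and (4.2) applies. Inequality (4.6) replaces the "good error propagation" of [15], and it needs no Lipschitz assumption.

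For a node other than the sink, take $\theta_v$ from Lemma 4.1. For an input put $\theta_v(u)=u/K$, and for the sink put $\theta_v(u)=u$. For each node define
$$
\Phi_v((u_a)_a)=h_v((\theta_a(u_a))_a),\qquad (u_a)_a\in[0,L]^{d(v)}.
$$
The predecessors depend on disjoint sets of inputs. So on each cell $\Phi_v$ is $g_v$ composed with an affine map into a cell. We obtain networks $p_v$ of size $\lesssim N^d$ with
$$
\rho_v(\theta_v\circ p_v,\Phi_v)\le c\epsilon.
$$
Away from the sink this is Lemma 4.3. At the sink it follows from (4.1) and Lemma 4.2 with $\sigma_Q=\Pi\Phi_v|_Q$.

Run the tree with the constituents $p_v$. That is, put $u_v=Kx_v$ at the inputs and $u_v=p_v((u_a)_a)$ at the nodes. The errors $e_v=\rho_v(\theta_v(u_v),g_v(x))$ vanish at the inputs, and (4.6) gives
$$
e_v\le c\epsilon+\sum_ae_a.
$$
The error at the sink is therefore at most $cq\epsilon$.

Choose $N\sim n^{1/d}$ so that each $p_v\in\mathcal R_n$, and use $\omega_r(f,\lambda\delta)\le(1+\lambda)^r\omega_r(f,\delta)$. For bounded $n$ the zero network suffices. By homogeneity, the theorem follows for all $f\in\mathcal C(T)$.

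For general $f$, apply this to any $f^*\in\mathcal C(T)$. Use $\|f^*\|\le\|f\|+\|f-f^*\|$ and $\omega_r(f^*,\delta)\le\omega_r(f,\delta)+2^r\|f-f^*\|$, and take the infimum over $f^*$. ∎

### 4.3 Theorem 3.2

For $f\in\mathcal C(T)$, regard each $g_v$ as a function on $I^q$ and put
$$
S_v(x,y)=\operatorname{sgn}(g_v(x)-g_v(y))\,\rho_v(g_v(x),g_v(y)).
$$
These functions are antisymmetric and have the following properties.

1. For all $x,x'$, the function $S_v(x,\cdot)-S_v(x',\cdot)$ does not change sign, and its absolute value is at most $2|S_v(x,x')|$.
2. At each node, $|S_v|\le\sum_a|S_a|$, the sum being over the predecessors.
3. At the sink, $S_v(x,y)=f(x)-f(y)$. At an input, $S_v(x,y)$ depends only on $x_v$ and $y_v$.

In the first property, the sign is constant because $t\mapsto\operatorname{sgn}(t-w)\rho_v(t,w)$ is nondecreasing. The bound follows from the triangle inequality if $w=g_v(y)$ lies outside $[g_v(x),g_v(x')]$, and from inclusion of intervals otherwise. The second property is (4.6), and the third is immediate. Also, (4.2) on the segment from $x$ to $x'$ gives
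$$
|S_v(x,x')|\le\omega_1(f,|x-x'|_\infty).
$$

Now let $f_k\in\mathcal C(T)$ converge uniformly to $f$. The corresponding functions $S_{v,k}$ are uniformly bounded and equicontinuous. Along a subsequence they converge uniformly to continuous antisymmetric functions $S_v$ with properties 1–3. Put
$$
\phi_v(x)=\int_{I^q}S_v(x,y)\,dy.
$$
If $\phi_v(x)=\phi_v(x')$, property 1 gives $S_v(x,\cdot)=S_v(x',\cdot)$, and hence $S_v(x,x')=S_v(x',x')=0$. Conversely, $S_v(x,x')=0$ implies $\phi_v(x)=\phi_v(x')$, again by property 1.

By property 2, $\phi_v$ is therefore a function of $(\phi_a)_a$. This function is continuous on the range of $(\phi_a)_a$, because $I^q$ is compact. It extends continuously to $\mathbb R^{d(v)}$. At an input, $\phi_v$ is a continuous function of $x_v$, which we absorb into the next constituent. At the sink, $\phi_v=f-\int f$. Thus $f\in\mathcal C(T)$.

This proves closedness, and with it (b)⇒(a). Theorem 3.1 gives (a)⇒(c), and (c)⇒(b) is trivial. ∎

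### 4.4 Theorem 3.3

Constants may now depend on $\mathcal G$ as well. For $\epsilon\ge N^{-r}$, let $\mathcal F(\mathcal G,N,\epsilon)$ be the set of $\epsilon$-regular functions on $[0,N]^q$ that are computed by $\mathcal G$ with continuous constituents.

**Lemma 4.4.** *There is a constant $C$ with the following properties.*

(a) *Each $f\in\mathcal F(\mathcal G,N,\epsilon)$ is within $C\epsilon$ of a ReLU network of size at most $CN^{d+s}$.*

(b) *For every $\Lambda\ge1$, each subset of $\mathcal F(\mathcal G,N,\epsilon)$ of diameter at most $\Lambda\epsilon$ splits into at most $\exp(C_\Lambda N^{d+s})$ sets of diameter at most $C\epsilon$.*

It is essential that $C$ does not depend on $\Lambda$.

*Proof.* We use induction on the number of vertices. If $q\le d$, part (a) follows from (4.1) and Lemma 4.2 applied to $(\Pi f)(\cdot/K)$. For (b), sort the functions by their values, to within $\epsilon$, at the $O(N^q)$ interpolation points. Now assume $q>d$.

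*Case 1: some input, say $x_1$, is shared.* Fix its value and absorb the resulting constants into the constituents. This gives a smaller graph with at most $s-1$ shared vertices. By (4.1),
$$
\Big|f(x_1,y)-\sum_z\pi_z(x_1)f(z,y)\Big|\lesssim\epsilon,\qquad z\in r^{-1}\mathbb Z\cap[0,N],
$$
where the $\pi_z$ are the cardinal functions of $\Pi$ and $\sum_z|\pi_z|\lesssim1$. Applying the induction hypothesis to each of the $rN+1$ slices $f(z,\cdot)$ proves (b).

For (a), replace each slice by its network, clipped to $[-1,1]$. The product $\pi_z(t)w$ is one of finitely many polynomials in $w$ and in at most two translates of $t$ clipped to $[0,1]$. Two bounded numbers can be multiplied to accuracy $\delta$ by a network of size $O(\log(2/\delta))$ [21]. Computing each product to accuracy $N^{-r-1}$ adds $O(N\log2N)$ to the size and $O(\epsilon)$ to the error.

*Case 2: no input is shared.* Choose a node $w$ all of whose predecessors are inputs. It is not the sink, since $q>d$. Its inputs $x\in[0,N]^k$, $k\le d$, feed only $w$. So $f(x,y)=H(g(x))(y)$ with $g=h_w$. Apply Lemma 4.1 and put
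$$
\tilde f(u,y)=H(\theta(u))(y/K)=f(\ell_i(u),y/K),\qquad u\in U_i.
$$
Then $\tilde f\in\mathcal F(\mathcal G',L,\epsilon)$, where $\mathcal G'$ is obtained by deleting these $k$ inputs and making $w$ an input. This graph has fewer vertices and the same $s$.

For (a), take a network $\tilde G$ for $\tilde f$, and take $p$ from Lemma 4.3 with $\Phi=g(\cdot/K)$. The network $\tilde G(p(Kx),Ky)$ has the required size and accuracy.

For (b), fix these choices for every $f$ in the given subset, and put $\Xi=r^{-1}\mathbb Z^k\cap[0,N]^k$. We split three times.

First sort by the endpoints of all the $\ell_i$, rounded to multiples of $N^{-r}$, and by the map $\operatorname{ind}\circ g$ on $\Xi$. There are $\exp(O(N\log2N))$ choices of endpoints. By Lemma 4.1(a), the map changes by less than $2K$ between neighbouring points of $\Xi$, so it has at most $L(4K)^{|\Xi|}$ possibilities. Since $d\ge2$, there are $\exp(O(N^d))$ classes. Within a class, (4.1) gives $\|\tilde f-\tilde f'\|\le(\Lambda+c)\epsilon$.

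Next use the induction hypothesis to split further, so that $\|\tilde f-\tilde f'\|\le C'\epsilon$ within each class. Here $C'$ is independent of $\Lambda$.

Finally, fix a member $f_0$ of a class and a point $z\in\Xi$. Let $i$ be the common value of $\operatorname{ind}(g(z))$. For every $f$ in the class, $f(z,\cdot)=\tilde f(u,K\,\cdot)$ for some $u\in U_i$. Hence $f(z,\cdot)$ is within $(C'+c)\epsilon$ of the fixed space
$$
V_z=\operatorname{span}\{\tilde f_0(i-1+j/r,K\,\cdot):0\le j\le r\}.
$$
Choose a nearest point in $V_z$ for each $f$. These points form a set of diameter at most $(\Lambda+2C'+2c)\epsilon$ in a space of dimension at most $r+1$. Split this set into $O_\Lambda(1)$ parts of diameter at most $\epsilon$.

Doing so for all $z\in\Xi$ multiplies the number of classes by $\exp(O_\Lambda(N^d))$. Two functions in a final class satisfy $\|f(z,\cdot)-f'(z,\cdot)\|\le(2C'+2c+1)\epsilon$ for every $z\in\Xi$. Interpolation in $x$ gives $\|f-f'\|\le C\epsilon$, with $C$ independent of $\Lambda$. ∎

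After rescaling to $[0,N]^q$, every member of $B_\gamma(\mathcal G)$ is $N^{-\gamma}$-regular. Part (a) gives the first estimate of Theorem 3.3. For the second, apply (b) successively with $N=1,2,\dots,2^j$ and $\Lambda=2^\gamma\max(C,2)$. This splits $B_\gamma(\mathcal G)$ into at most
$$
\exp\Big(C_\Lambda\sum_{i\le j}2^{i(d+s)}\Big)
$$
sets of diameter at most $C2^{-j\gamma}$. ∎

## 5. Blessed representations

The nonlinear width [7] of a set $W\subset C(I^q)$ is
$$
d_n(W)=\inf_{M,A}\sup_{f\in W}\|f-A(M(f))\|,
$$
where $M:W\to\mathbb R^n$ is continuous and $A$ is arbitrary. The *relative dimension* of [15] is
$$
D(V,W)=\limsup_{n\to\infty}\frac{\log d_n(W)}{\log d_n(V)}.
$$
Here the parameters must depend continuously on the function, and not just on a list of its constituents.

Say that $\mathcal G$ has *effective dimension* $\kappa$ if, for every $\gamma>0$,
$$
\log\mathcal N(B_\gamma(\mathcal G),\epsilon)\sim\epsilon^{-\kappa/\gamma}\quad(\epsilon\to0),\qquad d_n(B_\gamma(\mathcal G))=n^{-\gamma/\kappa+o(1)},
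$$
where $\sim$ means equality up to constant factors. Since $d_n(B_{\gamma,q})\sim n^{-\gamma/q}$ [7], this implies
$$
D(B_\gamma(\mathcal G),B_{\gamma,q})=\kappa/q.
$$

To give a tree $T$ *channels*, replace each node $v$ other than the sink by $k_v\ge1$ copies. Each copy, and the sink, is fed by all copies of its predecessors. Let $T^*$ be the tree obtained from $T$ by merging each node with $k_v\ge2$ into its successor.

**Theorem 5.1.**

(a) *The effective dimension of a tree is its largest in-degree.*

(b) *For all $d\ge2$, $s\ge0$ and $q\ge d+s$, some graph with $q$ inputs, in-degrees at most $d$ and $s$ shared vertices has effective dimension $d+s$.*

(c) *The effective dimension of a tree with channels is the largest in-degree of $T^*$.*

A binary tree thus has relative dimension $2/q$ with one channel per node, and relative dimension $1$ with two. In the latter case some hypothesis on the constituents is indispensable.

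To pass from entropy to widths we need an auxiliary lemma. It combines a theorem of Cohen, DeVore, Petrova and Wojtaszczyk [6] with repeated use of the Mazur map, a device from the theory of metric embeddings (cf. [12]).

**Lemma 5.2.** *If $W\subset B_{\gamma,q}$ and $\log\mathcal N(W,\epsilon)\lesssim\epsilon^{-1/\alpha}$, then $d_n(W)\le n^{-\alpha+o(1)}$.*

*Proof.* Fix $2\le p<\infty$. The Mazur map $\mu(u)=|u|^{p/2}\operatorname{sgn}u$ is a bijection from $L^p(I^q)$ onto $L^2(I^q)$. It is $p$-Lipschitz on the unit ball, and $\|u-v\|_p\le2\|\mu u-\mu v\|_2^{2/p}$ for all $u,v$ (see [3]).

We use [6, (1.10)] in the following form. If a precompact set $S$ in a Hilbert space is covered by $2^n$ balls of radius $\delta$, then there are 2-Lipschitz maps $a$ from $S$ into a normed space of dimension $26n$, and $b$ from that space back, with $\|u-bau\|\le4\delta$ on $S$.

Let $0<\lambda<1/2$ and $\eta=(\lambda/2)^{p/2}/(4p)$. We construct continuous maps $w_k$ from $W$ onto precompact subsets of the unit ball of $L^p$, starting from $w_0(f)=f$. Let $n_k\ge1$ be least such that $w_k(W)$ contains an $\eta$-net with at most $2^{n_k}$ points. Take $a_k,b_k$ for $S=\mu w_k(W)$ and $\delta=p\eta$, and put
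$$
v_k=\mu^{-1}b_ka_k\mu w_k,\qquad w_{k+1}=(w_k-v_k)/\lambda.
$$
Then $\|w_{k+1}(f)\|_p\le2(4p\eta)^{2/p}/\lambda=1$.

The set $a_k\mu w_k(W)$ has diameter at most $4$, and $\mu^{-1}b_k$ is Hölder continuous with constants depending only on $p$. So $v_k(W)$ is covered by $\exp(c_pn_k\log(2/t))$ balls of $L^p$-radius $t\le1$. Now
$$
w_k(f)=\lambda^{-k}f-\sum_{j<k}\lambda^{j-k}v_j(f).
$$
Covering $W$ at radius $\lambda^k\eta/4$ and each $v_j(W)$ at radius $(\lambda/2)^{k-j}\eta/4$, we obtain
$$
n_k\le C_{p,\lambda}\lambda^{-k/\alpha}+c_p'\log(1/\lambda)\sum_{j<k}(k-j)n_j.
$$
Choose $\lambda$ so small that $c_p'\log(1/\lambda)\sum_{i\ge1}i\lambda^{i/\alpha}\le1/2$. Induction gives $n_k\le2C_{p,\lambda}\lambda^{-k/\alpha}$.

The continuous map $M=(a_j\mu w_j)_{j<k}$ has $O(\lambda^{-k/\alpha})$ coordinates, and $M(f)=M(f')$ implies $\|f-f'\|_p\le2\lambda^k$. The members of $B_{\gamma,q}$ are uniformly Hölder continuous with exponent $\nu=\min(\gamma,1/2)$, so that
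$$
\|f-f'\|\lesssim\|f-f'\|_p^{\nu p/(\nu p+q)}.
$$
Let $A$ choose one member of each nonempty fibre of $M$. This gives $d_n(W)\le C_pn^{-\alpha\nu p/(\nu p+q)}$, and $p$ is arbitrary. ∎

*Proof of Theorem 5.1.* The upper bounds follow from Theorem 3.3 and Lemma 5.2. In case (c) we apply them to $T^*$, since $\mathcal C(\mathcal G)\subset\mathcal C(T^*)$.

For the lower bounds, let $\kappa$ be the claimed dimension. Fix $\psi\in C_c^\infty((1/4,3/4))$ with $\|\psi\|=1$, and consider the following functions of $\kappa$ selected inputs:
$$
\sum_{j\in\{0,\dots,N-1\}^\kappa}c_j\prod_{i=1}^\kappa\psi(Nx_i-j_i).\tag{5.1}
$$
They satisfy $\omega_r(\cdot,\delta)\lesssim\max|c_j|\min(1,N\delta)^r$. So they lie in $B_{\gamma,q}$ when $\max|c_j|\le c_0N^{-\gamma}$, for a small constant $c_0$.

Suppose that all of them lie in $\mathcal C(\mathcal G)$. Then $B_\gamma(\mathcal G)$ contains a ball of radius $c_0N^{-\gamma}$ in a space of dimension $N^\kappa$. Volume comparison gives the lower bound for the entropy, and the Borsuk–Ulam theorem gives $d_n\gtrsim n^{-\gamma/\kappa}$. It remains to represent (5.1).

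Let $\chi(t)=\sum_j\psi(Nt-j)$, and let $\iota$ be continuous with $\iota=j$ on the support of $\psi(N\cdot-j)$. As in Kolmogorov's construction, one scalar will carry the address of a bump. A second scalar will vanish wherever that address is in transition.

For (c), take a node $w$ of $T^*$ with in-degree $\kappa$. Let each of its predecessors in $T^*$ pass on a single input, and call these inputs $x_1,\dots,x_\kappa$. Every node that was merged into $w$ has at least two channels. Let it transmit
$$
\Big(\sum_iN^{i-1}\iota(x_i),\ \prod_i\chi(x_i)\Big),
$$
where $i$ ranges over the selected inputs upstream of it. The node $w$ forms the full sum $t$ and the full product $z$, and outputs $c(t)z$. Here $c$ is any continuous function with $c(\sum_iN^{i-1}j_i)=c_j$. The result is (5.1), and it is passed on to the sink. Part (a) is the case in which every $k_v=1$.

For (b), use the inputs $x_1,\dots,x_d,y_1,\dots,y_s$ and the nodes
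$$
z_i=z_{i-1}+N^{i-1}\iota(y_i),\qquad w_0=h(z_s,x_2,\dots,x_d),\qquad w_i=w_{i-1}\chi(y_i),
$$
where $z_0=x_1$ and $1\le i\le s$. Only the $y_i$ are shared. With
$$
h(z,x_2,\dots,x_d)=\sum_{j,k}c_{j,k}\,\psi\Big(N\Big(z-\sum_{i=1}^sN^{i-1}k_i\Big)-j_1\Big)\prod_{i=2}^d\psi(Nx_i-j_i),
$$
the value $w_s$ is the general function (5.1) of $d+s$ variables. Any remaining inputs are attached through binary nodes that ignore them. ∎

The theorem also determines the statistical cost of learning these classes. With $m$ independent uniform samples and Gaussian noise, least squares over a minimal $\epsilon$-net has squared $L^2$ risk $O(\epsilon^2+m^{-1}(1+\log\mathcal N))$. Fano's inequality applied to (5.1) gives the matching lower bound (cf. [20]). The minimax risk is therefore of order $m^{-2\gamma/(2\gamma+\kappa)}$. For trees this is the rate known for constituents of smoothness $\gamma\ge1$ [19].

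## 6. Conclusion

On a tree with scalar signals, smoothness of the target and continuity of the constituents suffice for the gain from compositionality described in [15, 18]. The direct theorem, the converse theorem and the relative dimension can then all be stated in terms of the function itself. Smoothness of the constituents starts to matter when signals are shared: each shared vertex can cost a dimension, and two channels per node can cost all of them.

Our constructions prove existence and do not give a training algorithm. They place a deep ReLU network at each node, whereas [15] uses shallow ones, and for $s>0$ the approximating network need not conform to the given graph. A formula for the effective dimension of an arbitrary graph remains open.
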